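\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{fullpage,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{protocol}{Protocol}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{pf}{\par\noindent{\em Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Characterizing key-cast with arbitrary eavesdroppers\\ and vanishing decoding error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In key-cast, the terminals of a directed network must obtain a common secret key from independent random bits held by source nodes. Langberg and Effros characterized the acyclic networks in which this is possible with zero error, when every node is a source and the eavesdropper observes one node. We allow an arbitrarily small decoding error and give a combinatorial characterization for every directed network, every source set, and every collection of eavesdropped node or edge sets. If our condition holds, a perfectly secret $k$-bit key can be delivered with error $\eps$ using $(k/\eps)^{c}$ bits per edge, where $c$ depends on the instance. The rate is thus positive, but may tend to zero with $\eps$. If the condition fails, some eavesdropper guesses any key decoded with error $\eps$ with probability at least $1-2|S|\eps$, where $S$ is the source set. For single-node eavesdroppers the condition also yields zero-error binary linear codes, so we recover the class of networks found by Langberg and Effros with a stronger converse. For acyclic networks in which all nodes are sources and any $t$ non-terminal nodes may collude, testing the condition takes polynomial time for $t\le2$ and is coNP-complete for each fixed $t\ge3$.
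\end{abstract}

\section{Introduction}

Many distributed tasks begin with a group of users who hold the same secret random string. The {\em key-cast} problem of Langberg and Effros \cite{LE22} asks how to create such a string over a noiseless directed network. Sources hold independent random bits, and all terminals must learn a key $K$ that is hidden from an eavesdropper. The key may be any function of the source bits. Since a short key can seed a pseudo-random generator, the first question is whether even one secret bit can be shared.

In \cite{LE24}, Langberg and Effros settle this question for zero-error codes on acyclic networks in which all nodes are sources and the eavesdropper observes one non-terminal node. Their condition is phrased in terms of protected cut vertices. For larger coalitions, Renault, Renou, and Tomala \cite{RRT} characterize secret transmission from one sender to one receiver through undirected paths that avoid the coalition. This does not settle key-cast, in which no sender needs to know the key. Sayyari and Langberg construct key-cast codes with explicit rates against several eavesdropping nodes \cite{SL1} and against active nodes \cite{SL2}. Their vertex-connectivity assumptions are sufficient conditions. We know of no earlier necessary and sufficient condition for the following question, which is made precise in Section~\ref{sec:model}.

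\begin{question}[General key-cast]\label{q:1}
Given a directed network, a set of sources, a set of terminals, and an arbitrary collection of eavesdroppers, can the terminals share a secret key with arbitrarily small decoding error?
\end{question}

Our second question connects the answer to the setting of \cite{LE24}.

\begin{question}[Node coalitions]\label{q:2}
Does decoding error help against a single node? How hard is it to recognize the feasible networks when $t$ nodes collude?
\end{question}

We use an example to introduce the main ideas.

\noindent{\bf $\bullet$ An example.} The network $G_0$ has terminals $d_1,d_2,d_3$ and, for $j=1,2$, the edges
\[
s_0\to w_j,\qquad s_j\to w_j\to a_j\to d_j,\qquad s_j\to d_{3-j},\qquad s_j\to d_3 .
\]
All nodes are sources, and the only eavesdropper is the coalition $\{a_1,a_2\}$. Only $s_1$ and $s_2$ reach all terminals, and $a_j$ separates $s_j$ from $d_j$. Nevertheless a key can be shared, roughly as follows.

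Let $s_1,s_2$ hold $x_1,x_2\in\{\pm1\}^N$, and let the key be the sign of $\langle x_1,x_2\rangle$. Node $w_j$ forwards $x_j$ with a small fraction of the entries erased. Each erasure pattern on its own is independent of the data, so each terminal estimates the inner product well. With the help of $s_0$, however, the {\em pair} of patterns is correlated with the products $x_{1,i}x_{2,i}$, with a small strength $\theta$ known only to $s_0$. The eavesdropper sees a product only where both entries survive. Its estimate is therefore shifted by about $\theta N$, which swamps the signal of order $\sqrt N$.

\noindent{\bf $\bullet$ The characterization.} Sources that feed a common eavesdropped edge can coordinate their erasures in this way, so we group them into {\em components}. A component is {\em exposed} if eavesdropped edges cut it off from a terminal, or if it breaks into exposed components when some of the most downstream eavesdropped edges are ignored. Theorem~\ref{the:main} answers Question~\ref{q:1}: key-cast is possible exactly when every eavesdropper leaves some component unexposed. For a fixed instance our codes have length polynomial in $1/\eps$. In general, neither the error nor this polynomial dependence can be avoided (Proposition~\ref{prop:lower}).

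\noindent{\bf $\bullet$ Node coalitions.} For a class of eavesdroppers that includes single nodes, our condition already gives zero-error binary linear codes (Theorem~\ref{the:nested}). In the setting of \cite{LE24}, it therefore describes the same networks as Theorem~IV.1 there. In all remaining networks of that setting, it rules out even codes with small error and small leakage. Theorem~\ref{the:complexity} shows that, on acyclic networks, testing the condition becomes hard at three colluding nodes. We do not characterize zero-error key-cast for general eavesdroppers.

Several of our tools come from earlier work. Our sharing protocol is a form of the padding used in \cite{RRT,LE24}. Components are analogous to the c-components of Tian and Pearl \cite{TP}. The idea that a connected component can perturb a joint distribution while preserving its marginals comes from Evans' study of latent-variable models \cite{Evans}. The secrecy analysis borrows the integration by parts behind the van Trees inequality \cite{GL}.

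Section~\ref{sec:model} gives the model. Sections~\ref{sec:q1} and~\ref{sec:q2} answer Questions~\ref{q:1} and~\ref{q:2}, and Section~\ref{sec:conc} lists open problems.

\section{Model}\label{sec:model}

We extend the model of \cite{LE22,LE24}. Paths are directed and may have length zero. For a real random variable $Z$, we write $\|Z\|=(\E Z^2)^{1/2}$.

\noindent{\bf $\bullet$ Key-cast instance:} An instance $\cI=(G,S,D,\cB)$ consists of a finite directed graph $G=(V,E)$, nonempty sets $S,D\subseteq V$ of sources and terminals, and a nonempty collection $\cB$ of {\em eavesdroppers} $\beta\subseteq E\cup S$. Cycles are allowed, and terminals may have outgoing edges. A coalition $A$ of nodes is the eavesdropper $\beta_A$ consisting of $A\cap S$ and all edges whose head is in $A$.

\noindent{\bf $\bullet$ Key-codes:} Each source $s$ draws a finite string $M_s$ of independent uniform bits. We write $M_C=(M_s:s\in C)$. The code runs for finitely many rounds. In each round, each edge carries a bit string of prescribed length, computed by its tail from its own bits and the messages it received in earlier rounds. Each terminal $d$ then computes an output $K_d$ from the information it holds. The key $K$ is a function of $M_S$. The {\em cost} of the code is the largest total number of bits carried by an edge. For $I\subseteq E$, let $U_I$ denote all messages on edges of $I$. Eavesdropper $\beta$ observes $Y_\beta=(U_{\beta\cap E},M_{\beta\cap S})$.

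\begin{definition}[Feasibility]\label{def:feasible}
For $k\geq 1$, a key-code is a {\em $(k,\eps)$-code} if the following hold.
\begin{itemize}
\item {\bf Key:} $K$ is uniform on $\{0,1\}^k$.
\item {\bf Decoding:} $\Pr[K_d\ne K]\le\eps$ for all $d\in D$.
\item {\bf Secrecy:} $K$ is independent of $Y_\beta$ for each $\beta\in\cB$.
\end{itemize}
The instance is {\em feasible} if it has a $(1,\eps)$-code for every $\eps>0$.
\end{definition}

The case $\eps=0$ is the requirement of \cite{LE24}. Secrecy is exact for $K$, so each output $K_d$ is within statistical distance $\eps$ of a secret key. As in \cite{LE24}, feasibility places no bound on the cost. Question~\ref{q:1} asks which instances are feasible. Question~\ref{q:2} concerns the collections
\[
\cB_t=\{\beta_A: A\subseteq V\setminus D,\ |A|\le t\}.
\]

\section{Answering Question~\ref{q:1}}\label{sec:q1}

\subsection{Preliminary notation and definitions}

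Fix an eavesdropper $\beta$. Let $F=\beta\cap E$ and $S'=S\setminus\beta$. An edge {\em reaches} a node if its head has a path to that node. Edge $e'$ {\em precedes} edge $e$, written $e'\prec e$, if $e'$ reaches the tail of $e$. This relation is transitive. A set $I\subseteq F$ is {\em closed} if it contains every edge of $F$ that precedes an edge of $I$. For a node $v$, let $P(v)$ be the set of sources in $S'$ that have a path to $v$ avoiding $F$. For an edge $e$ with tail $v$, let $P(e)=P(v)$.

\begin{definition}[Components]
For closed $I$, the {\em $I$-components} are the connected components of the hypergraph with vertex set $S'$ and hyperedges $P(e)$, $e\in I$. A source that lies in no hyperedge is a component by itself.
\end{definition}

If $I'\subseteq I$ are closed, each $I$-component is a disjoint union of $I'$-components. The next definition is by recursion on $|I|$.

\begin{definition}[Exposed components]\label{def:exposed}
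An $I$-component $C$ is {\em exposed at $I$} if at least one of the following holds.
\begin{itemize}
\item[(a)] For some $d\in D$, every path from $C$ to $d$ contains an edge of $I$.
\item[(b)] For some closed $I'\subsetneq I$, every $I'$-component contained in $C$ is exposed at $I'$.
\end{itemize}
The eavesdropper $\beta$ is {\em blocking} if every $F$-component is exposed at $F$.
\end{definition}

\begin{claim}\label{cl:structure}
For any key-code and any closed $I$, the following hold.
\begin{itemize}
\item[(i)] Each message on $e\in I$ is a function of $M_{P(e)}$, $M_{\beta\cap S}$, and earlier messages on edges of $I$ that precede $e$.
\item[(ii)] Given $(U_I,M_{\beta\cap S})$, the variables $M_C$ of the $I$-components $C$ are mutually independent.
\item[(iii)] If $C$ and $d$ satisfy (a), then $K_d$ is a function of $(U_I,M_{S\setminus C})$.
\end{itemize}
\end{claim}
\begin{pf}
Expand a message or an output backwards through the encoding functions, stopping at messages on $I$. The only source bits encountered belong to sources with a path avoiding $I$ to the node in question. This gives (iii). It also gives (i), because a path to the tail of $e\in I$ that avoids the closed set $I$ avoids $F$.

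For (ii), fix $M_{\beta\cap S}=m$ and a value $u$. By induction on rounds, $U_I=u$ holds exactly when each function in (i), evaluated on $M_{P(e)}$, $m$, and $u$, returns the value prescribed by $u$. Each such condition involves at most one component. We are thus conditioning a product distribution on a product event.
\end{pf}

\subsection{Statement of main theorem}

\begin{theorem}\label{the:main}
An instance $\cI=(G,S,D,\cB)$ is feasible if and only if no $\beta\in\cB$ is blocking. More precisely:
\begin{itemize}
\item[(i)] If no $\beta\in\cB$ is blocking, then for all $k\ge1$ and $\eps\in(0,1/2]$ there is a $(k,\eps)$-code of cost at most $(k/\eps)^c$, where $c$ depends only on $\cI$.
\item[(ii)] If $\beta$ is blocking, then in any key-code with $\Pr[K_d\ne K]\le\eps$ for all $d\in D$, the key can be guessed from $Y_\beta$ with probability at least $1-2|S|\eps$. In particular, if $\beta\in\cB$, every $(k,\eps)$-code has $\eps\ge1/(4|S|)$.
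\end{itemize}
\end{theorem}

The following proposition, proved in Appendix~\ref{app:lower}, shows that part (i) cannot hold with zero error or with cost polylogarithmic in $1/\eps$.

\begin{proposition}\label{prop:lower}
The instance on $G_0$ described in the Introduction is feasible, and each of its $(1,\eps)$-codes of cost $m$ satisfies $\eps(m+1)\ge1/828$.
\end{proposition}

\subsection{The ``sharing'' protocol}

For a closed set $I$ and an $I$-component $C$, let
\[
J=\{e\in I:\ \emptyset\ne P(e)\subseteq C\}.
\]
Every $e\in I\setminus J$ has $P(e)\cap C=\emptyset$. If $G$ is acyclic, let $H$ be the set of edges of $J$ that precede no edge of $J$, and let $h=|H|$. Every edge of $J\setminus H$ then precedes an edge of $H$. Sums of bits are taken modulo 2. Separate executions of a protocol use fresh randomness, and their messages are concatenated.

\begin{protocol}[Sharing]\label{pr:share}
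Each $s\in C$ holds a bit $y_s$. The {\em receivers} are the edges of $J$, represented by their tails, and optionally one terminal $d$ that has a path from $C$ avoiding $I$. We assume there is at least one receiver. Link each $e\in J$ to all sources in $P(e)$. Link $d$ to one source of $C$ that has a path to $d$ avoiding $I$.
\begin{itemize}
\item Each $s\in C$ draws one bit per linked receiver, uniformly subject to these bits summing to $y_s$. It sends them to the receivers along paths avoiding $I$.
\item Each receiver $\rho$ adds the bits it gets to form its {\em share} $r_\rho$.
\end{itemize}
\end{protocol}

\begin{claim}\label{cl:share}
Given all previously generated data, the shares are uniform subject to $\sum_\rho r_\rho=\sum_s y_s$. Moreover:
\begin{itemize}
\item[(i)] Suppose every edge of $J$ reaches $d$, and $d$ has a path from $C$ avoiding $I$. Then any source in $C$ can deliver a bit to $d$, with messages on $I$ that are independent of all previous data.
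\item[(ii)] Suppose $G$ is acyclic and $J\ne\emptyset$. Then the tails of the edges in $H$ can obtain shares that, given the previous data, are uniform subject to summing to $\sum_sy_s$. The messages on $I$ are independent of these shares and the previous data jointly.
\end{itemize}
\end{claim}
\begin{pf}
The share vector is an affine function of fresh uniform bits. It is therefore uniform on a coset of the span of the vectors $\mathbf 1_\rho+\mathbf 1_{\rho'}$, where $\rho,\rho'$ are linked to a common source. The graph of links is connected, so this span consists of all vectors with sum zero.

For (i), include $d$ as a receiver and set $y_s=0$ except at the sender. Each $r_e$, $e\in J$, is sent over $e$ and on to $d$, which adds all shares. The bits $(r_e)_{e\in J}$ omit one share, so they are uniform and independent of the previous data.

For (ii), use the receivers $J$. Each $r_e$ with $e\in J\setminus H$ is sent over $e$ and on to the tail of one edge of $H$, where it is added to the share of that edge. This is a bijection from the original share vectors to pairs consisting of an arbitrary vector $(r_e)_{e\in J\setminus H}$ and a vector on $H$ with sum $\sum_sy_s$. Only the first vector crosses $I$.
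\end{pf}

\subsection{The ``erasure'' protocol}

In this subsection $G$ is acyclic, and each edge sends one message, in topological order. We temporarily let each source also draw an auxiliary variable from any finite distribution.

A {\em target with $L$ terms} is a random variable
\[
g=L^{-1/2}\sum_{j=1}^L(-1)^{\ell_j(x)},
\]
where $x$ is a vector of uniform bits held by sources in $C$, and $\ell_1,\dots,\ell_L$ are distinct nonzero linear forms over $\mathbb F_2$. Thus $\E g=0$, $\|g\|=1$, and $|g|\le\sqrt L$. Products of independent targets are targets. So is the sum of $N$ independent copies of a target, divided by $\sqrt N$.

\begin{protocol}[Erasure]\label{pr:erase}
Assume $J\ne\emptyset$. We are given an {\em inner code} in which only sources in $C$ use randomness, and a target $g$ in its bits with $L$ terms. We are also given $\delta\in(0,1/2]$. A fixed source $s^*\in C$ knows a number $\theta$ with $|\theta|\le\kappa_0:=\sqrt L(\delta/L)^h$.
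\begin{itemize}
\item For each $j\le L$, source $s^*$ draws a bit $b_j$ with $\E[(-1)^{b_j}\mid\theta]=\theta/\kappa_0$. The bit $\ell_j(x)+b_j$ is a sum of bits held by sources in $C$. Using Claim~\ref{cl:share}(ii), it is split into shares $(r_{e,j})_{e\in H}$.
\item For each $e\in H$, a source in $P(e)$ draws an index $j_e$. The index equals each of $1,\dots,L$ with probability $2\delta/L$, and equals $0$ otherwise. It is sent to the tail of $e$ along a path avoiding $I$. The tail sets $\eta_e=r_{e,j_e}$ if $j_e\neq0$, and $\eta_e=0$ otherwise.
\item The inner code is run, except that each $e\in H$ with $\eta_e=1$ carries an erasure symbol $\bot$. A node that receives $\bot$ replaces all its outgoing inner-code messages by $\bot$.
\end{itemize}
\end{protocol}

We identify $\eta\in\{0,1\}^H$ with the set of erased edges, and put $p(\eta)=\delta^{|\eta|}(1-\delta)^{h-|\eta|}\ge\delta^h$. Let $W=(\eta,U_{J\setminus\eta})$, where $U$ refers to the inner code without erasures.

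\begin{claim}\label{cl:erase}
Given $\theta$ and all randomness of the inner code, the pattern $\eta$ has probability
\begin{equation}\label{eq:law}
p(\eta)+(-1)^{|\eta|}\theta g .
\end{equation}
The messages on $I$ are determined by $W$ and the sharing messages on $I$. The latter are independent of $\theta$, $\eta$, and the inner randomness jointly.
\end{claim}
\begin{pf}
If all shares were independent and uniform, $\eta$ would have law $p$. The shares actually used are independent and uniform unless all indices equal the same $j\ne0$. For each $j$ this happens with probability $(2\delta/L)^h$, and then $\eta$ has probability
\[
2^{-h}\bigl(1+(-1)^{|\eta|}(-1)^{\ell_j(x)}\theta/\kappa_0\bigr).
\]
Summing the corrections over $j$ gives $(\delta/L)^h(-1)^{|\eta|}\sqrt L\,g\,\theta/\kappa_0$, which proves \eqref{eq:law}.

An edge $e\in I$ carries $\bot$ exactly when an erased edge equals or precedes it. Otherwise it carries its original message. By repeated use of Claim~\ref{cl:structure}(i), that message is determined by the messages on edges of $J$ that equal or precede $e$, and none of these is erased. The last assertion follows from Claim~\ref{cl:share}(ii).
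\end{pf}

We use this protocol to build a real-valued approximation of a key.

\begin{definition}[Sketch]
An {\em $\eps$-sketch} for $(I,C)$ is a code in which only sources in $C$ use randomness, together with a target $g$ and real terminal outputs $\hat g_d$, such that
\[
\|\hat g_d-g\|\le\eps\ \text{ for all } d\in D,\qquad \|\E[g\mid U_I]\|\le\eps .
\]
Its {\em size} is the larger of its cost and the number of terms of $g$.
\end{definition}

Subtracting the mean from $\hat g_d$ does not increase its error, so we always assume $\E\hat g_d=0$.

\begin{lemma}\label{lem:sketch}
Let $G$ be acyclic, and let $C$ be an $I$-component that is not exposed at $I$. For every $\eps\in(0,1/2]$ there is an $\eps$-sketch for $(I,C)$ of size at most $\eps^{-c}$, where $c$ does not depend on $\eps$.
\end{lemma}
\begin{pf}
We use induction on $|I|$. Since (a) fails, each terminal has a path from $C$ avoiding $I$. If $J=\emptyset$, which includes the case $I=\emptyset$, then $C$ is a single source. It sends one bit $x$ along these paths, and we take $g=(-1)^x$. Now assume $J\ne\emptyset$, and set
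\[
\delta=\frac{\eps^2}{10h},\qquad \gamma=\frac{\eps\delta^h}{10}.
\]

{\bf The inner code.} For $e\in H$, obtain $I_e$ from $I$ by deleting $e$ and all edges that $e$ precedes. Then $I_e$ is closed and $J\setminus\{e\}\subseteq I_e\subsetneq I$. Since (b) fails, some $I_e$-component $C_e\subseteq C$ is not exposed at $I_e$. By induction there is a $\gamma$-sketch for $(I_e,C_e)$.

Run these $h$ sketches independently. Let $g$ be the product of their targets, with $L$ terms, and let $\hat g_d$ be the product of their outputs at $d$. Norms of products of independent variables multiply, so expanding the product gives
\begin{equation}\label{eq:innerdec}
\E\hat g_d=0,\qquad \|\hat g_d-g\|\le(1+\gamma)^h-1\le2^h\gamma\le\eps/10 .
\end{equation}
The variable $\E[g\mid U_{J\setminus\{e\}}]$ also factors over the $h$ sketches. The factor of the sketch for $e$ has norm at most $\gamma$, and the others have norm at most $1$. Conditioning on fewer messages cannot increase the norm, so
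\begin{equation}\label{eq:innersec}
\|\E[g\mid U_{J\setminus\eta}]\|\le\gamma\qquad\text{for every nonempty }\eta\subseteq H.
\end{equation}

{\bf The new code.} Put $\kappa=\gamma(\delta/L)^h\le\kappa_0$ and $N=\lceil(2\pi/(\kappa\eps))^2\rceil$. Source $s^*$ draws $\theta\in[-\kappa,\kappa]$ with density
\[
\omega(\theta)=\kappa^{-1}\cos^2\bigl(\pi\theta/(2\kappa)\bigr).
\]
This density vanishes at $\pm\kappa$ and satisfies $\int(\omega')^2/\omega=\pi^2/\kappa^2$. Run Protocol~\ref{pr:erase} $N$ times with this same $\theta$ and otherwise fresh randomness. Given $\theta$, the runs are independent and identically distributed. The new target is $g^+=N^{-1/2}\sum_{i=1}^Ng_i$, where $i$ indexes the runs.

Call a terminal {\em full} if every edge of $H$, and hence every edge of $J$, reaches it. Using Claim~\ref{cl:share}(i), $s^*$ delivers to each full terminal a rounding $\tilde\theta$ with $|\tilde\theta-\theta|\le\eps/(4\sqrt N)$. The code uses $\theta$ only through $\tilde\theta$ and the bits $b_j$, so the auxiliary variable of $s^*$ is finite-valued.

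For one run, write $\E_\theta$ for expectation given $\theta$. Under $\E_0$, the pattern $\eta$ has law $p$ and is independent of the inner code. Let $\zeta=(-1)^{|\eta|}g/p(\eta)$. By \eqref{eq:law}, the joint law of $\eta$ and the inner randomness under $\theta$ has density $1+\theta\zeta$ with respect to its law under $0$. The choice of $\kappa$ gives
\begin{equation}\label{eq:small}
|\theta\zeta|\le\gamma\le1/2,\qquad|\theta g\zeta|\le\kappa L\delta^{-h}\le\gamma .
\end{equation}

{\bf Decoding.} In one run, let $Q_d=\hat g_d$ if $d$ receives no $\bot$, and let $Q_d=0$ otherwise. If $d$ is not full, the event that it receives $\bot$ does not involve some coordinate of $\eta$. Summing \eqref{eq:law} over that coordinate removes the term in $\theta$, so $\E_\theta Q_d=0$. If $d$ is full, then $\E_\theta Q_d=\E[\hat g_d(p(0)+\theta g)]=\theta\,\E[\hat g_dg]$. In both cases $\E_\theta Q_d=\mu_d\theta$ for a constant $|\mu_d|\le2$, and $\mu_d=0$ unless $d$ is full. Terminal $d$ can therefore output
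\[
\hat g_d^+=N^{-1/2}\sum_{i=1}^N(Q_{d,i}-\mu_d\tilde\theta).
\]
Given $\theta$, the variables $Q_{d,i}-\mu_d\theta-g_i$ are independent with mean zero. By \eqref{eq:innerdec} and \eqref{eq:small}, their variance is at most
\[
\E_\theta(Q_d-g)^2\le2\,\E_0(Q_d-g)^2\le2(\eps^2/100+h\delta)\le\eps^2/4 .
\]
Using $\tilde\theta$ in place of $\theta$ changes the output by at most $\eps/2$. Hence $\|\hat g_d^+-g^+\|\le\eps$.

{\bf Secrecy.} Let $\mathbf W=(W_1,\dots,W_N)$. By Claims~\ref{cl:share} and~\ref{cl:erase}, it suffices to prove $\|\E[g^+\mid\mathbf W]\|\le\eps$. For one run, let $\sigma(W)=\E_0[\zeta\mid W]$. The law of $W$ given $\theta$ is $q_\theta=q_0(1+\theta\sigma)$. Define
\[
\psi_\theta=\partial_\theta\log q_\theta=\frac{\sigma}{1+\theta\sigma}.
\]
By Bayes' rule,
\[
\E_\theta[g\mid W]=\frac{\E_0[g(1+\theta\zeta)\mid W]}{1+\theta\sigma}=p(0)\psi_\theta(W)+R_\theta(W),
\]
where
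\[
R_\theta=\frac{\E_0[g-p(0)\zeta\mid W]+\E_0[\theta g\zeta\mid W]}{1+\theta\sigma}.
\]
When $\eta=0$ we have $g=p(0)\zeta$, so the first term of the numerator vanishes. When $\eta\neq0$, that term equals
\[
\bigl(1-(-1)^{|\eta|}p(0)/p(\eta)\bigr)\,\E[g\mid U_{J\setminus\eta}].
\]
By \eqref{eq:innersec}, its norm under $\E_0$ is at most $2\delta^{-h}\gamma$. Together with \eqref{eq:small}, this gives
\[
\E_\theta R_\theta^2\le2(3\delta^{-h}\gamma)^2\le\eps^2/4 .
\]
Also $\E_\theta R_\theta=0$, since $\E_\theta g=\E_\theta\psi_\theta=0$. Now
\begin{equation}\label{eq:split}
\E[g^+\mid\theta,\mathbf W]=\frac{p(0)}{\sqrt N}\sum_i\psi_\theta(W_i)+\frac1{\sqrt N}\sum_iR_\theta(W_i).
\end{equation}
The last term has norm at most $\eps/2$, by independence given $\theta$. For the first, put $\Lambda(\theta)=\prod_iq_\theta(W_i)$. Integration by parts gives
\[
\E\Bigl[\sum_i\psi_\theta(W_i)\Bigm|\mathbf W\Bigr]=\frac{\int\omega\Lambda'}{\int\omega\Lambda}=-\frac{\int\omega'\Lambda}{\int\omega\Lambda}=-\E\Bigl[\frac{\omega'(\theta)}{\omega(\theta)}\Bigm|\mathbf W\Bigr],
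\]
which has norm at most $\pi/\kappa$. Taking the expectation of \eqref{eq:split} given $\mathbf W$ yields
\[
\|\E[g^+\mid\mathbf W]\|\le\frac{\pi}{\kappa\sqrt N}+\frac\eps2\le\eps .
\]

{\bf Size.} The quantity $1/\gamma$ is polynomial in $1/\eps$. By induction, so are $L$ and the inner cost, and hence so is $N$. The new target has $NL$ terms. Each run adds $O(L)$ bits per edge to the inner cost, and delivering $\tilde\theta$ takes $O(\log(N/\eps))$ bits per edge. The implied constants depend only on $G$.
\end{pf}

\subsection{Proof of Theorem~\ref{the:main}}

\begin{pf}
We first prove {\bf achievability}. It suffices to construct, for each $\beta$ separately, a $(1,\eps)$-code against $\beta$ of cost polynomial in $1/\eps$. Indeed, run these codes independently and add their keys. Each eavesdropper knows nothing about one summand, even given everything in the other codes, so the sum is secret. Repeating this $k$ times, with error $\eps/(k|\cB|)$ in each constituent code, proves (i). By Appendix~\ref{app:cycles}, we may assume that $G$ is acyclic.

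Let $C$ be an $F$-component that is not exposed at $F$. Lemma~\ref{lem:sketch} gives an $\alpha$-sketch for $(F,C)$, where $\alpha\le1/2$ is chosen below. Let its target have $L$ terms. Run $n=\lceil L/\alpha^2\rceil$ independent copies, and set
\[
Z=n^{-1/2}\sum_ig_i,\quad Z_d=n^{-1/2}\sum_i\hat g_{d,i},\quad K^*=\mathbf 1[Z>0],\quad K_d=\mathbf 1[Z_d>0].
\]
We use the following form of the Berry--Esseen theorem \cite[Ch.~XVI]{Feller}. If independent centered variables are bounded in absolute value by $b$ and have total variance $v$, then the distribution function of their sum divided by $\sqrt v$ is uniformly within $O(b/\sqrt v)$ of the standard normal one.

This gives $\Pr[|Z|\le\alpha^{2/3}]=O(\alpha^{2/3})$. The errors $\hat g_{d,i}-g_i$ are independent and centered, so $\|Z_d-Z\|\le\alpha$ and $\Pr[|Z_d-Z|\ge\alpha^{2/3}]\le\alpha^{2/3}$. Hence $\Pr[K_d\ne K^*]=O(\alpha^{2/3})$.

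Given $U_F$, the $g_i$ are independent. Their conditional means $m_i$ and variances $v_i$ depend only on the messages of copy $i$. We have $\E m_i=0$, $\|m_i\|\le\alpha$, $3/4\le\E v_i\le1$, and $0\le v_i\le L$. By Chebyshev's inequality, $\sum_iv_i\ge n/2$ except with probability $16L/n\le16\alpha^2$. On that event, the Berry--Esseen theorem gives
\[
\bigl|\Pr[K^*=1\mid U_F]-\tfrac12\bigr|=O\Bigl(\alpha+n^{-1/2}\Bigl|\sum_im_i\Bigr|\Bigr).
\]
Since $\|n^{-1/2}\sum_im_i\|\le\alpha$, we obtain
\begin{equation}\label{eq:bias}
\E\bigl|\Pr[K^*=1\mid U_F]-\tfrac12\bigr|=O(\alpha).
\end{equation}

Next, approximate the auxiliary distributions using finitely many uniform bits, with total variation error at most $\alpha$ overall. This changes the decoding error and \eqref{eq:bias} by $O(\alpha)$. Give one source in $C$ an extra bit that it never uses. Each value of $U_F$ then corresponds to an even number of equally likely values of $M_C$. Within each such class, change $K^*$ at the fewest points needed to make it balanced, and call the result $K$. The probability that $K\ne K^*$ is the left side of \eqref{eq:bias}. The bit $K$ is uniform and independent of $U_F$. Since sources in $\beta$ use no randomness, it is independent of $Y_\beta$. Taking $\alpha$ to be a small constant times $\eps^{3/2}$ proves (i).

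We turn to the {\bf converse}. Let $\phi$ be the unit coordinate vector indexed by the value of $K$. For closed $I$ and a union $Q$ of $I$-components, define
\[
\Delta(I,Q)=\E\bigl|\phi-\E[\phi\mid U_I,M_{S\setminus Q}]\bigr|^2,
\]
where $|\cdot|$ is the Euclidean norm. The Efron--Stein inequality \cite[Thm.~3.1]{BLM} bounds the variance of a function of independent variables by the sum, over those variables, of its expected conditional variance given all the others. By Claim~\ref{cl:structure}(ii), we may apply it to each coordinate of $\phi$, conditionally on $(U_I,M_{S\setminus Q})$. This gives
\begin{equation}\label{eq:ES}
\Delta(I,Q)\le\sum_{C\subseteq Q}\Delta(I,C),
\end{equation}
where the sum is over $I$-components.

We show by induction on $|I|$ that $\Delta(I,C)\le2\eps|C|$ whenever $C$ is exposed at $I$. In case (a), Claim~\ref{cl:structure}(iii) lets us estimate $\phi$ by the unit vector indexed by $K_d$, so $\Delta(I,C)\le2\eps$. In case (b), we have $\Delta(I,C)\le\Delta(I',C)$, and \eqref{eq:ES} at $I'$ together with the induction hypothesis bounds this by $2\eps|C|$.

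If $\beta$ is blocking, \eqref{eq:ES} now gives $\Delta(F,S')\le2\eps|S|$. On the other hand,
\[
\Delta(F,S')=1-\E\sum_z\Pr[K=z\mid Y_\beta]^2\ge1-\E\max_z\Pr[K=z\mid Y_\beta].
\]
The right side is the error probability of the best guess. For a secret uniform key it is at least $1/2$. This proves (ii).
\end{pf}

\section{Answering Question~\ref{q:2}}\label{sec:q2}

For two kinds of eavesdroppers, the recursion in Definition~\ref{def:exposed} reduces to a covering condition.

\subsection{Preliminary definitions}

Fix $\beta$, and let $F_d$ be the set of edges in $F$ that reach the terminal $d$. This set is closed.

\begin{definition}[Blocks]
A {\em block} for $d$ is an $F_d$-component that is disjoint from $P(d)$. The eavesdropper $\beta$ is {\em nested} if the sets $F_d$, $d\in D$, are totally ordered by inclusion. It is {\em flat} if no edge of $F$ precedes an edge of $F$.
\end{definition}

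Every path from a block for $d$ to $d$ contains an edge of $F$, and that edge lies in $F_d$. So the block is exposed at $F_d$. A single node is a nested eavesdropper, since each $F_d$ is then $\emptyset$ or $F$.

\subsection{Statement of main theorems for Section~\ref{sec:q2}}

\begin{theorem}\label{the:nested}
Let $\cI$ be an instance, possibly with cycles, in which every $\beta\in\cB$ is nested. The following are equivalent.
\begin{itemize}
\item[(i)] $\cI$ has a $(1,0)$-code that is linear over $\mathbb F_2$.
\item[(ii)] $\cI$ has a $(1,\eps)$-code for some $\eps<1/(4|S|)$.
\item[(iii)] No $\beta\in\cB$ is blocking.
\item[(iv)] For each $\beta\in\cB$, some source in $S\setminus\beta$ lies in no block.
\end{itemize}
\end{theorem}

The setting of \cite{LE24} is covered by taking $G$ acyclic, $S=V$, and $\cB=\cB_1$.

\begin{theorem}\label{the:complexity}
For acyclic $G$, deciding whether $(G,V,D,\cB_t)$ is feasible according to Definition~\ref{def:feasible} takes polynomial time for $t\le2$ and is coNP-complete for each fixed $t\ge3$.
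\end{theorem}

\subsection{Preliminary claims}

\begin{claim}\label{cl:free}
If some $s\in S'$ lies in no block, there is a binary linear $(1,0)$-code against $\beta$. In particular, $\beta$ is not blocking.
\end{claim}
\begin{pf}
Let $K$ be a uniform bit of $s$. For each $d$, the $F_d$-component of $s$ meets $P(d)$. Deliver $K$ to $d$ by Claim~\ref{cl:share}(i) with $I=F_d$. The paths used in Protocol~\ref{pr:share} end at $d$ or at tails of edges of $F_d$. As they avoid $F_d$, they avoid $F$. Thus only the forwarded shares cross $F$, and these are jointly independent of $K$ over all terminals. The last assertion follows from Theorem~\ref{the:main}(ii).
\end{pf}

\begin{claim}\label{cl:nested}
If $\beta$ is nested and the blocks cover $S'$, then $\beta$ is blocking.
\end{claim}
\begin{pf}
List the distinct sets $F_d$ as $I_1\subsetneq\dots\subsetneq I_r$. Say that a block for $d$ has level $j$ if $F_d=I_j$. We show by induction that an $I_j$-component $C$ covered by blocks of level at most $j$ is exposed at $I_j$. If $C$ meets a block of level $j$, it equals that block. Otherwise $j>1$, and every $I_{j-1}$-component in $C$ is covered by blocks of lower level, so (b) applies. Hence all $I_r$-components are exposed at $I_r$. If $I_r\ne F$, apply (b) once more.
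\end{pf}

\begin{claim}\label{cl:flat}
A flat $\beta$ is blocking if and only if $S'$ is a disjoint union of blocks.
\end{claim}
\begin{pf}
For the forward direction, we show by induction that every exposed component $C$ is a disjoint union of blocks. Case (b) is immediate. In case (a), $C$ is disjoint from $P(d)$. Suppose $e\in F_d$ and $P(e)$ meets $C$. Some walk from $C$ to $d$ then has $e$ as its first edge in $F$. This walk meets the closed set $I$, so $e\in I$ and $P(e)\subseteq C$. Thus $C$ is a union of $F_d$-components, each of which is a block.

Conversely, suppose $S'$ is partitioned into blocks $B$, with $B$ a block for $d_B$. Let $I$ be the union over $B$ of the sets $\{e\in F_{d_B}:\emptyset\ne P(e)\subseteq B\}$. It is closed because $\beta$ is flat, and its components are the sets $B$. Every path from $B$ to $d_B$ meets $F$, and its first edge in $F$ lies in $I$. So all $I$-components are exposed at $I$. If $I\ne F$, apply (b).
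\end{pf}

\subsection{Proofs of Theorems~\ref{the:nested} and~\ref{the:complexity}}

\begin{pf} (of Theorem~\ref{the:nested})
Statement (i) implies (ii) trivially, and (ii) implies (iii) by Theorem~\ref{the:main}(ii). Claim~\ref{cl:nested} shows that (iii) implies (iv). Given (iv), run the codes of Claim~\ref{cl:free} independently for all $\beta\in\cB$ and add their keys. This gives (i).
\end{pf}

\begin{pf} (of Theorem~\ref{the:complexity})
{\bf The case $t\le2$.} We test each coalition $A$ in turn. If $|A|\le1$, or if one node of $A$ has a path to the other, then $\beta_A$ is nested. By Claims~\ref{cl:free} and~\ref{cl:nested}, we need only check whether the blocks cover $S'$.

Otherwise $A=\{a,b\}$ is flat, since $G$ is acyclic, and we use Claim~\ref{cl:flat}. Every block lies inside an $F$-component, so $F$-components that are themselves blocks may be discarded. Each remaining block has $F_d$ equal to $\emptyset$, to the edges entering $a$, or to the edges entering $b$. Blocks of the first kind are singletons. We must therefore choose disjoint blocks of the other two kinds that cover all remaining sources not forming such a singleton. Each source lies in at most two candidate blocks. With one Boolean variable per candidate, both the covering and the disjointness constraints are clauses of size at most two. This is an instance of 2-SAT.

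{\bf Membership in coNP.} A certificate of infeasibility names a coalition and gives, for each of its $F$-components, a derivation tree for Definition~\ref{def:exposed}. The trees have depth at most $|F|$, and the components at any one depth are disjoint. The certificate thus has polynomial size and can be checked in polynomial time.

{\bf Hardness for $t\ge3$.} We reduce from one-in-three satisfiability without negations, which is NP-complete \cite{Schaefer}. We first form a system of integer equations in $\{0,1\}$-valued unknowns, each with a color in $\{1,\dots,t\}$. For each variable $z$, introduce unknowns $z_1,z_2,z_3,z_1',z_3'$, colored by their subscripts, and the equations
\[
z_1+z_3'=1,\qquad z_2+z_3'=1,\qquad z_2+z_1'=1,\qquad z_3+z_1'=1 .
\]
These force $z_1=z_2=z_3$ and allow either value. For each clause $(x,y,z)$, add $x_1+y_2+z_3=1$. For each color, also add $t+1$ equations $u=1$, each with a new unknown $u$ of that color. The system is solvable exactly when the formula is. No equation has two unknowns of the same color.

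The network has a node $s$ for each equation, a node $w_u$ for each unknown, relays $a_1,\dots,a_t$, and terminals $d_1,\dots,d_t$. It has an edge $s\to w_u$ if $u$ occurs in $s$, an edge $w_u\to a_i$ if $u$ has color $i$, and all edges $a_i\to d_i$. It also has an edge $s\to d_i$ if $s$ has no unknown of color $i$.

Let $A^*=\{a_1,\dots,a_t\}$. Any other coalition of at most $t$ non-terminal nodes misses some $a_i$. It also misses both nodes of one of the $t+1$ pairs $(s,w_u)$ coming from the equations $u=1$ of color $i$. This $s$ lies in $P(d)$ for every terminal $d$. By Claim~\ref{cl:free}, the coalition is not blocking.

The coalition $A^*$ is flat. Its blocks are the singletons $\{w_u\}$ and $\{d_i\}$, and the sets $\{w_u\}\cup\{s:u\text{ occurs in }s\}$. Hence $S'$ can be partitioned into blocks exactly when some set of unknowns meets every equation exactly once. By Claim~\ref{cl:flat} and Theorem~\ref{the:main}, the instance is infeasible exactly when the system is solvable.
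\end{pf}

\section{Conclusions and open problems}\label{sec:conc}

Exposed components are the only obstacle to key-cast with vanishing decoding error, for any directed network and any collection of passive eavesdroppers. For nested eavesdroppers they are also the only obstacle at zero error. In general they are not, by Proposition~\ref{prop:lower}, and we leave open the characterization under zero error and perfect secrecy together. Our result concerns feasibility and does not determine capacity. The exponent in our cost bound grows quickly with the number of eavesdropped edges, and we do not know whether an absolute exponent suffices.

\appendices

\section{Networks with cycles}\label{app:cycles}

Fix $\beta$, let $n=|V|$, and let $T=3n$. The acyclic graph $\hat G$ has nodes $(v,\tau)$ for $v\in V$ and $0\le\tau\le T$. For $1\le\tau\le T$, it has a memory edge from $(v,\tau-1)$ to $(v,\tau)$ for each $v$, and an edge $e^\tau$ from $(u,\tau-1)$ to $(v,\tau)$ for each $e=(u,v)\in E$. Its sources are the nodes $(s,0)$, which we identify with $s\in S$. Its terminals are the nodes $(d,T)$. The eavesdropper $\hat\beta$ consists of $\beta\cap S$ and $\hat F=\{e^\tau:e\in F,\ 1\le\tau\le T\}$.

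A code on $\hat G$ gives a $T$-round code on $G$ with the same key, outputs, and observations, and at most $T$ times the cost. It remains to show that if $\hat\beta$ is blocking, then so is $\beta$.

For closed $\hat I\subseteq\hat F$, call $e\in F$ {\em present} if $e^\tau\in\hat I$ for some $\tau\ge n$. Let $\Pi(\hat I)$ consist of the present edges all of whose predecessors in $F$ are present. This set is closed, $\Pi$ is monotone, and $\Pi(\hat F)=F$. Since $P(e^\tau)=P(e)$ for $\tau\ge n$, every $\Pi(\hat I)$-component lies in an $\hat I$-component.

We prove by induction on $|\hat I|$ that if $\hat C$ is exposed at $\hat I$, then every $\Pi(\hat I)$-component $C\subseteq\hat C$ is exposed at $\Pi(\hat I)$. The case $\hat I=\hat F$ is the required statement.

Suppose (a) holds for $\hat C$ and $(d,T)$. Take a simple path in $G$ from $s\in C$ to $d$. Using memory edges, it lifts to paths from $(s,0)$ to $(d,T)$, and each lift meets $\hat I$. So the path has a first edge $e$ in $F$. Choose a lift that crosses $e$ in round $2n$. Since $\hat I$ is closed, $e^{2n}\in\hat I$. Every $f\in F$ with $f\prec e$ satisfies $f^n\prec e^{2n}$, and is therefore present. Thus $e\in\Pi(\hat I)$, and (a) holds for $C$ and $d$.

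Suppose (b) holds for $\hat C$ with $\hat I'$. Every $\Pi(\hat I')$-component in $C$ lies in an $\hat I'$-component inside $\hat C$. By induction, it is exposed at $\Pi(\hat I')$. If $\Pi(\hat I')=\Pi(\hat I)$, this is the desired conclusion. Otherwise (b) applies to $C$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The coalition $\{a_1,a_2\}$ is flat. For $j=1,2$, the only block containing $s_j$ is $\{s_0,s_j,w_j\}$. These two blocks intersect, so the instance is feasible by Claim~\ref{cl:flat} and Theorem~\ref{the:main}.

Consider a $(1,\eps)$-code of cost $m$. Let $x_j=M_{s_j}$, and let $U_j$ be the messages on $(w_j,a_j)$. We have $\Pr[K_{d_1}\ne K_{d_3}]\le2\eps$. By averaging, we can fix $M_{d_3}$ so that $K_{d_3}$ becomes a function $f(x_1,x_2)$ with $\Pr[K_{d_1}\ne f]\le2\eps$. Then $\Pr[K\ne f]\le3\eps$ and $\Pr[K_{d_2}\ne f]\le4\eps$. Fixing the bits of $a_j$ and $d_j$ in the same way gives functions $f_1(U_1,x_2)$ and $f_2(x_1,U_2)$, each differing from $f$ with probability at most $4\eps$.

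We use the random-shift clustering of Miller, Peng, and Xu \cite{MPX}. For two functions of $x_2$, let $\operatorname{dist}$ be the probability that they differ. Put $\rho=f(x_1,\cdot)$ and $\rho_u=f_1(u,\cdot)$. Since $x_2$ is independent of $(x_1,U_1)$, we have $\E\operatorname{dist}(\rho,\rho_{U_1})\le4\eps$. For each of the at most $2^m$ values $u$, draw an independent exponential variable $\xi_u$ of rate $\lambda=12(m+1)$. For a function $\varphi$, let $c(\varphi)$ be the value $u$ that minimizes $\operatorname{dist}(\varphi,\rho_u)-\xi_u$. Set $c_1=c(\rho)$.

Since $\E\max_u\xi_u\le(m+1)/\lambda$,
\[
\Pr[f_1(c_1,x_2)\ne f]=\E\operatorname{dist}(\rho,\rho_{c_1})\le\nu:=4\eps+1/12 .
\]
By memorylessness, the minimizer wins by a margin of at most $y$ with probability at most $\lambda y$. Replacing $\rho$ by $\rho_{U_1}$ changes each score by at most $\operatorname{dist}(\rho,\rho_{U_1})$. Hence $\Pr[c(\rho_{U_1})\ne c_1]\le8\lambda\eps$. Define $c_2$ symmetrically from $x_2$, with independent shifts. The eavesdropper can draw the shifts itself, and so obtains $(c_1,c_2)$ except with probability $16\lambda\eps$.

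Given the shifts and $(c_1,c_2)$, the variables $x_1$ and $x_2$ are independent. Draw a fresh $x_2'$ from the conditional law of $x_2$, and guess $f_1(c_1,x_2')$. This guess differs from $f_2(x_1,c_2)$ with the same probability as $f_1(c_1,x_2)$ does, which is at most $2\nu$. It therefore differs from $f$ with probability at most $3\nu$. In total, the eavesdropper guesses $K$ with error at most
\[
3\eps+3\nu+16\lambda\eps\le\tfrac14+207(m+1)\eps .
\]
Secrecy requires this error to be at least $1/2$, so $\eps(m+1)\ge1/828$.

\end{document}
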